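# Quasi-Polynomial Polytopes for Sequences of Pipes in Gas Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the convex hull of the piecewise linear model of $k$ gas pipes in series, each triangulated with at most $n$ triangles. We assume that every interpolated outlet pressure increases strictly with the inlet pressure. For fixed $k\ge3$ the maximal number of vertices is then $\Theta(n^{1+\lceil\log_2k\rceil})$. For all $n\ge 11$ and $k\ge3$, the maximal number of vertices and the maximal extension complexity are both $(n\sqrt k)^{\log_2k\pm O(\log\log k)}$. Optimisation and separation take quasi-polynomial time, and the leading constant in the exponent is optimal under the Strong Exponential Time Hypothesis. The lower bounds use specially chosen triangulations, but identical pipes and exact values of the pressure loss equation.

**Keywords:** Mixed Integer Programming, Gas Optimisation, Piecewise Linear Functions, Extended Formulations

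## 1 Introduction

The pressure at the end of a gas pipe is a nonlinear function of the inlet pressure and the flow. Mixed integer models replace this function by its interpolant on a triangulation. Martin and Möller [1], see also [2], obtain cutting planes for such models by listing the vertices of the polytope that links the segments at one node. Their basic example is a sequence of two pipes, and they propose to go on to larger subsystems. Their enumeration tries every combination of triangles, so for $k$ pipes it has about $n^k$ cases.

We ask how complicated the polytope of a long sequence of pipes really is. The answer depends on a property that plays no role in [1]: at a given flow, a higher inlet pressure gives a higher outlet pressure. If the interpolants keep this property, then doubling the number of pipes raises the exponent of $n$ by exactly one. We also show that no extended formulation is substantially smaller than the list of vertices in the worst case. Thus separation for a plain line of pipes is not NP-hard unless NP has quasi-polynomial algorithms, and it is not polynomial unless the Exponential Time Hypothesis fails.

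The closest polyhedral results we know are those of Liers and Merkert [3] and Bärmann et al. [4]. They give complete descriptions for paths when the pieces are intervals of the flow alone. We know of no earlier subexponential upper bound, or superpolynomial lower bound, for monotone triangulations in pressure and flow.

Growth of order $n^{\Theta(\log n)}$ is known for parametric and time-dependent shortest paths [5, 6, 7, 8, 9]. Our upper bound adapts the halving argument of Gusfield [5]. Our lower bound follows a construction by its reverse, a pattern found in [7] and in reversible computation [10]. The shortest path constructions rely on a choice among many routes. Here there is one route, and every step must be an increasing map of one real number that interpolates a prescribed surface.

## 2 The Polyhedron

We consider nodes $0,\dots,k$ with $k\ge2$, where pipe $i$ leads from node $i-1$ to node $i$. For pipe $i$ an axis-parallel rectangle in the $(p,q)$-plane is triangulated with at most $n$ triangles. Each grid point $j\in\Lambda^i$ has an inlet pressure $p^i_{in,j}$, a flow $q^i_j$ and an outlet pressure $p^i_{out,j}$. Let $f_i(p,q)$ be the piecewise linear interpolant of the outlet pressures.

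A vector $\lambda^i$ satisfies the *triangle condition* if its support lies in one triangle. Let $P$ be the set of all $\lambda=(\lambda^1,\dots,\lambda^k)\ge0$ that satisfy the triangle conditions, the equations $\sum_j\lambda^i_j=1$, and

$$\sum_j p^i_{out,j}\lambda^i_j=\sum_j p^{i+1}_{in,j}\lambda^{i+1}_j,\qquad \sum_j q^i_j\lambda^i_j=\sum_j q^{i+1}_j\lambda^{i+1}_j\qquad(1\le i<k).$$

For $k=2$ this is the polyhedron of [1] with one ingoing pipe, one outgoing pipe and flow conservation. We study the polytope $Q=\operatorname{conv}P$.

A point of $P$ has one flow $q$ and pressures $p_0,\dots,p_k$ with $p_i=f_i(p_{i-1},q)$. Since $\lambda^i$ consists of the barycentric coordinates of $(p_{i-1},q)$, the point is determined by $(p_0,q)$.

**Definition 1** *An instance is* monotone *if every $f_i$ is strictly increasing in $p$. It is a* Weymouth instance *if every pipe uses the rectangle $[13,20]\times[0,12]$, all data are rational, and at every grid point*
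$$p_{out}=w(p_{in},q):=\sqrt{p_{in}^2-q^2}.$$

This is the pressure loss equation of [1] with friction factor one. The rectangle is chosen because $w$ is rational at its corners.

**Example 2** Without monotonicity, exponential growth does occur. Take $f_i(p,q)=1-|2p-1|$ on the unit square with four triangles, as in the sawtooth construction of [11]. For $q=0$ and $p_0\in2^{-k}\mathbb Z\cap[0,1]$ the last pipe sits at a grid point. Each such point is the only point of $P$ whose support lies in its own, so $Q$ has more than $2^k$ vertices.

### Notation

Logarithms have base 2. The *extension complexity* $\operatorname{xc}(Q)$ is the least number of inequalities in a linear system whose solution set projects onto $Q$. It is at most the number of vertices, and it does not increase when we pass to a face.

We use the following form of Yannakakis' theorem [12]. For any finite set of valid inequalities and any finite set of points of $Q$, the pairs with positive slack form a union of at most $\operatorname{xc}(Q)+1$ product sets. We also use the polynomial equivalence of optimisation and separation over rational polytopes [16].

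The Exponential Time Hypothesis (ETH) says that 3-SAT with $v$ variables cannot be solved in time $2^{o(v)}$. Its strong form (SETH) says that for every $\varepsilon>0$ there is a $c$ such that $c$-SAT cannot be solved in time $O(2^{(1-\varepsilon)v})$, see [17].

## 3 The Problem

We want to know the size of $Q$ and the cost of separating over it. The following three theorems answer this.

**Theorem 3** *Let $r=\lceil\log k\rceil-1$. For a monotone instance, $Q$ has at most*
$$36\,n^2k^2\,(13n)^r\,2^{r(r-1)/2}$$
*vertices. This is $O(n^{1+\lceil\log k\rceil})$ for fixed $k$, and at most $(n\sqrt k)^{\log k+O(1)}$ in general. For rational data, optimisation and separation over $Q$ take time $(n\sqrt k)^{\log k+O(1)}$ times a polynomial in the input length.*

**Theorem 4**

*(a) For fixed $k\ge3$ and $n\to\infty$ there are monotone Weymouth instances with $\Omega(n^{1+\lceil\log k\rceil})$ vertices.*

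*(b) There is an absolute constant $C$ such that for all $n\ge11$ and $k\ge3$ some monotone Weymouth instance has*
$$\operatorname{xc}(Q)\ge(n\sqrt k)^{\log k-C\log\log k}.$$

**Theorem 5** *Consider optimisation or separation over $Q$ for monotone Weymouth instances with $n=11$, and ignore factors polynomial in the input length. Under ETH neither problem can be solved in time $k^{o(\log k)}$. Under SETH neither can be solved in time $k^{(1/2-\varepsilon)\log k}$ for any $\varepsilon>0$.*

### 3.1 The vertices of the polyhedron

The idea is to transport all edges of all triangulations to the middle node and to intersect the resulting curves there. Throughout this subsection the instance is monotone.

Extend each $f_i$ to all real $p$ with slope one outside its rectangle. Call an edge *transversal* if $q$ is not constant on it. A pipe has at most $3n$ transversal edges, and every grid point is an end of one. The *cells* of a pipe are its triangles and the unbounded strips attached to its transversal boundary edges. On each cell $f_i$ is affine with a positive coefficient of $p$.

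Let $J$ be the intersection of the flow ranges of the pipes. A *trajectory* at flow $q\in J$ is a vector $(\pi_0,\dots,\pi_k)$ with $\pi_i=f_i(\pi_{i-1},q)$ for all $i$. It is determined by any one component. Two trajectories at the same flow are ordered in the same way at every node.

For a transversal edge $e$ of pipe $i$, let $\pi^e(q)$ be the trajectory with $(\pi_{i-1},q)\in e$. It is defined on an interval of flows, and it is affine in $q$ at the nodes $i-1$ and $i$.

**Definition 6** *Let $\pi(q)$ be a continuous piecewise affine family of trajectories on an interval. The* critical flows *of $\pi$ and $e$ at node $c$ are the flows of the two ends of $e$, together with the breakpoints and isolated zeros of $\pi_c-\pi^e_c$.*

If $\pi_c$ and $\pi^e_c$ have at most $\gamma$ pieces each, there are fewer than $4\gamma$ critical flows. Between critical flows the sign of $\pi_c-\pi_c^e$ is constant, and it is the same at every node. This gives the following observation.

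$(*)$ On an open interval that contains no critical flow of $\pi$ and any transversal edge of pipe $i$, the point $(\pi_{i-1}(q),q)$ stays in one cell of pipe $i$.

**Algorithm 7**

1. Compute $\pi^e$ for every transversal edge $e$, passing through one pipe at a time and merging equal affine pieces.
2. For all pairs $e,e'$ compute the critical flows $q$ of $\pi^e$ and $e'$ at the node $\lfloor k/2\rfloor$.
3. Output those trajectories $\pi^e(q)$ that lie in all rectangles.

Before proving Theorem 3 we bound the number of pieces.

**Lemma 8** *Let $\gamma_j=(13n)^j2^{j(j-1)/2}$. If a family $\pi$ is affine at node $a$ and $|a-b|<2^j$, then $\pi_b$ has at most $\gamma_j$ pieces.*

**Proof** The case $j=0$ is trivial. Assume the claim for $j$, let $a+2^j\le b<a+2^{j+1}$, and put $c=a+2^j-1$. Then $\pi_c$ has at most $\gamma_j$ pieces.

There are at most $2^j$ pipes $i$ with $c<i\le b$. For a transversal edge $e$ of such a pipe, $\pi^e$ is affine at node $i-1$, and $i-1-c<2^j$. Hence $\pi^e_c$ also has at most $\gamma_j$ pieces.

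Cut the interval at the breakpoints of $\pi_c$ and at the critical flows of $\pi$ and all these edges at node $c$. This leaves at most
$$\gamma_j+3n2^j\cdot4\gamma_j\le\gamma_{j+1}$$
intervals. On each of them $\pi_b$ is affine by $(*)$. The case $b<a$ is symmetric, using the inverse maps and the fact that $\pi^e$ is affine at node $i$. ∎

**Proof of Theorem 3** We first show that Algorithm 7 outputs every vertex. A vertex $\lambda$ of $Q$ belongs to $P$. Let $q$ be its flow.

Suppose its trajectory meets no transversal edge. Then in each pipe it lies in the interior of a triangle or in the relative interior of an edge of constant flow. We can vary $p_0$ in both directions, and $\lambda$ varies affinely within $P$. This is impossible, so the trajectory equals $\pi^e(q)$ for some $e$.

Suppose that $q$ is not critical for $\pi^e$ and any $e'$. Then $q$ is not the flow of a grid point, so $\pi^e$ is defined near $q$. By $(*)$ it stays in one cell of each pipe. These cells can be taken to be triangles, since its position relative to the boundary edges does not change. Now $\lambda$ varies affinely with $q$ within $P$, again a contradiction.

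Every $\pi^e$ is affine at a node of distance less than $2^r$ from $\lfloor k/2\rfloor$. By Lemma 8 the output has at most $(3nk)^2\cdot4\gamma_r$ points, which is the stated bound.

All functions in Step 1 have at most $\gamma_{r+1}$ pieces. Each piece is a composition of at most $k$ affine maps obtained from the data, so it has polynomial encoding length. This gives the running time for optimisation, and separation follows by [16]. ∎

### 3.2 The construction of the triangulations

For the lower bounds we treat the pressure as a register and the flow as an input that can only be read. Given $n\ge11$ and $k$, put
$$m=\lfloor(n-9)/2\rfloor,\qquad\kappa=\frac1{10k},\qquad\eta=\frac{\kappa^2}{10}.$$

**Definition 9** *An* instruction *consists of a type $\sigma\in\{0,1\}$, knots $u_1<\dots<u_m$, and a continuous function $H:\mathbb R\to\mathbb R$ that is affine between and beyond the knots, with slopes in $[1/(1+\eta),1+\eta]$. All data are rational. For an input $t$ the instruction acts by*
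$$x\mapsto H(x+\sigma t)-\sigma t.$$
*A* program *is a sequence of instructions. A* run *is an input $t$ with the successive register values $x_0,x_1,\dots$. The* argument *of instruction $i$ is $\xi_i=x_{i-1}+\sigma_it$.*

Every program $F$ has an inverse $F^{-1}$ of the same length, obtained by reversing the order and inverting each $H$.

**Lemma 10** *Let $B\ge1$, and let a program of length $k$ contain both types. In polynomial time one can construct a monotone Weymouth instance with $2m+9$ triangles per pipe, and a set $P_0\subseteq P$ defined by setting some coordinates to zero, with the following properties.*

*(a) The points of $P_0$ correspond injectively to runs, with $q=1/(10k+t)>0$. Every run with $|x_0|\le1$ and $0\le t\le B$ occurs.*

*(b) If $\psi$ is continuous, and affine between and beyond the knots of instruction $i$, then $q\,\psi(\xi_i)$ is a linear function of $\lambda$ on $P_0$.*

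*(c) On $P_0$, the condition that $\xi_i$ equals a given knot is equivalent to the vanishing of certain coordinates.*

**Proof** *1) The grid points.* Choose $U$ larger than the absolute values of all knots and of all arguments in the runs named in (a). Choose a rational $\theta>0$ with $\theta(10k+U)\le1/10$ and $\theta|H(u)-u|\le\eta$ for all instructions and all $|u|\le U$. Both numbers can be taken of polynomial length.

Fix pipe $i$ with its instruction. Put $a=16+\sigma\theta$, $u_0=-U$, $u_{m+1}=U$, and
$$y_j=(i-1)\kappa+\theta(10k\sigma+u_j)\qquad(0\le j\le m+1).$$
Then $|y_j|\le1/5$. Let $y_{-1}<0<y_{m+2}$ be the values of $(1+\kappa^2)(a/p-1)/(2\kappa)$ for $p=20$ and $p=13$. Their absolute values lie between $1/(11\kappa)>6/5$ and $1/(8\kappa)$.

Let $c(y)$ be the piecewise linear function with
$$c(y_{-1})=c(y_{m+2})=\kappa,\qquad c(y_j)=\kappa+\theta\big(H(u_j)-u_j\big)\quad(0\le j\le m+1).$$
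It satisfies $|c-\kappa|\le\eta$ and $|c'|\le\eta$. With $c=c(y)$ and $D=1+2cy+c^2$, define
$$G(y)=(p_{in},q,p_{out})=\frac aD\,\big(1+c^2,\;2c,\;1-c^2\big).$$
This point satisfies $p_{out}^2=p_{in}^2-q^2$ and
$$a-p_{in}=yq,\qquad a-p_{out}=(y+c)\,q.\tag{1}$$

The grid points are the four corners, the apex $A=(a,0,a)$, and $G_j=G(y_j)$ for $-1\le j\le m+2$. All are rational. The inlet pressures of $G_{-1}$ and $G_{m+2}$ are 20 and 13.

*2) The triangles.* On $[y_{-1},y_{m+2}]$ we have $0.7\le D\le1.3$ and
$$D'=2c+2c'(y+c)\ge1.9\kappa,$$
so $D'/D\ge\kappa$. The logarithmic derivatives of $1+c^2$, $2c$ and $1-c^2$ have absolute value at most $|c'|/c\le\kappa/9$. Hence all three coordinates of $G$ decrease strictly in $y$, and their logarithmic derivatives differ by a factor of at most $5/4$.

Also $q/p_{in}\le q/p_{out}\le2.03\kappa$, and $\kappa\le1/20$. So the differences $G_j-G_{j+1}$ satisfy
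$$0<\Delta q\le0.15\min(\Delta p_{in},\Delta p_{out}),\tag{2}$$
and the chain $G_{-1},\dots,G_{m+2}$ crosses the rectangle with $\kappa\le q\le3$.

By (1) the chain is in angular order as seen from $A$. We cover the region below it by the triangles $AG_jG_{j+1}$ and two corner triangles. On $AG_jG_{j+1}$, equation (1) gives $\partial f_i/\partial p=1+c'>0$.

Let $Z=(20,12,16)$ be the upper right corner. For the triangle $ZG_jG_{j+1}$ consider the determinants
$$\Delta p_{in}(12-q)-\Delta q\,(20-p_{in}),\qquad \Delta p_{out}(12-q)-\Delta q\,(16-p_{out}),$$
where $(p_{in},q,p_{out})=G_{j+1}$. Both are positive by (2). Positivity of the first shows that these triangles and one more corner triangle cover the region above the chain without overlap. The second divided by the first is $\partial f_i/\partial p$ on $ZG_jG_{j+1}$.

Each corner triangle has an edge of constant flow, along which $w$ increases. So the instance is monotone, with $2(m+3)+3$ triangles per pipe.

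*3) The runs.* Let $P_0$ consist of the points of $P$ that use only $A,G_0,\dots,G_{m+1}$ in each pipe. If $q=0$, every pipe sits at its apex. This violates the pressure equation where the type changes. So $q>0$, and we define $t$ and $x_0,\dots,x_k$ by
$$q=\frac1{10k+t},\qquad p_i=16-q\,(i\kappa+\theta x_i).$$
For pipe $i$ this gives
$$\frac{a-p_{i-1}}q=(i-1)\kappa+\theta(10k\sigma+\xi_i),\qquad\frac{a-p_i}q=i\kappa+\theta(10k\sigma+x_i+\sigma t).$$

Let $q_j$ be the flow of $G_j$ and $\lambda_j$ its variable. The weights $\omega_j=\lambda_jq_j/q$ sum to one and are supported on two consecutive indices. By (1),
$$\xi_i=\sum_j\omega_ju_j,\qquad x_i+\sigma t=\sum_j\omega_jH(u_j)=H(\xi_i).$$
Thus we have a run, and it determines $p_0$ and $q$.

Conversely, a run named in (a) has $|\xi_i|<U$ and $q\le\kappa\le q_j$. Reading the formulas backwards gives variables $\lambda_j$ with sum at most one, and we put the remaining weight on $A$.

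Finally $q\psi(\xi_i)=\sum_j\lambda_jq_j\psi(u_j)$, which is (b). We have $\xi_i=u_j$ exactly when only $A$ and $G_j$ are used, which is (c). ∎

Next we write programs that read the digits of $t$. Fix integers $N_1,\dots,N_r\ge2$, and put $B_j=N_{j+1}\cdots N_r$ and $B=B_0$, so that $B_r=1$. For real $t\in[0,B)$ let
$$g_j(t)=t\bmod B_j,\qquad d_j(t)=\lfloor g_{j-1}(t)/B_j\rfloor.$$
Then $g_j=g_{j-1}-B_jd_j$. Define
$$\Omega_j=\{t\in[0,B):g_j(t)\le B_j-1\},\qquad E_j=\bigcup_{d=0}^{N_j-1}[dB_j,(d+1)B_j-1].$$
We have $\Omega_1=E_1$, $\Omega_j=\{t\in\Omega_{j-1}:g_{j-1}(t)\in E_j\}$ and $\Omega_r=\{0,\dots,B-1\}$. Finally put
$$\zeta=\frac{\eta}{100B},\qquad\delta_0=1,\quad\delta_j=8\zeta^{j+1},\qquad L_0=0,\quad L_j=2L_{j-1}+\lceil2N_j/m\rceil .$$

**Lemma 11** *Let $1\le j\le r$. The following maps are realised, for all $t\in\Omega_j$ and $|x|\le\zeta^j$, by programs of length $L_j$:*

*(a) $F_j(x,t)=\mu_jx+\delta_jg_j(t)$, for some constant $\mu_j\in[1,2]$;*

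*(b) $x\mapsto x+\delta\,h(d_j(t))$, for any given rational $\delta\in(0,\delta_j]$ and any integer function $h$ with $|h|\le B$.*

**Proof** First, a continuous piecewise linear function $H$ with at most $N$ breakpoints and slopes in $[1-\eta/3,1+\eta/3]$ is a composition of $\lceil N/m\rceil$ instructions of type 0. To see this, let $H_0$ be the identity, and let $H_\nu$ arise from $H$ by keeping its first $\nu m$ breakpoints and continuing affinely. Then $H_\nu\circ H_{\nu-1}^{-1}$ has at most $m$ breakpoints. Its slopes are slopes of $H$ or quotients of two of them.

Put $F_0(x,t)=x+t$ and $\mu_0=1$. This map is not a program. However, if $W$ is a program of type 0, then $F_0^{-1}WF_0$ is the same program with type 1. So we may count $F_0$ with length zero in such conjugations.

We use induction on $j$ and write $\mu=\mu_{j-1}$. Let $\alpha\in\{0,1\}$, and define
$$\varphi(s)=\alpha s+h(d)\quad\text{on }I_d=\big[dB_j-\tfrac14,\ (d+1)B_j-\tfrac34\big],\qquad0\le d<N_j.$$
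Interpolate linearly across the gaps, which have length $1/2$, and continue with slope $\alpha$ at both ends. Then $\varphi$ has fewer than $2N_j$ breakpoints and $|\varphi'|\le5B$. On the intervals $I_d$ we have $|\varphi|\le2B$. Define $H$ by
$$H(\delta_{j-1}s)=\delta_{j-1}s+\mu\delta\,\varphi(s).$$
Since $\delta\le\zeta\delta_{j-1}$, its slopes differ from one by at most $10B\zeta<\eta/3$. Thus $F_{j-1}^{-1}HF_{j-1}$ is a program of length $L_j$.

Let $t\in\Omega_j$ and $|x|\le\zeta^j\le\delta_{j-1}/8$. Then $F_{j-1}(x,t)=\delta_{j-1}s$ with
$$s=g_{j-1}(t)+\mu x/\delta_{j-1}\in I_{d_j(t)}.$$
Moreover $|x+\delta\varphi(s)|\le2\zeta^j\le\zeta^{j-1}$. The induction hypothesis therefore gives
$$H(F_{j-1}(x,t))=F_{j-1}(x+\delta\varphi(s),t).$$
So the new program maps $x$ to
$$x+\delta\varphi(s)=\Big(1+\frac{\alpha\mu\delta}{\delta_{j-1}}\Big)x+\delta\big(\alpha g_{j-1}(t)+h(d_j(t))\big).$$
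The choice $\alpha=0$ gives (b). The choice $\alpha=1$, $h(d)=-dB_j$, $\delta=\delta_j$ gives (a). ∎

**Proof of Theorem 4(a)** Let $r=\lceil\log k\rceil-1$ and $m\ge4$. Take all $N_j$ equal to $N=2\lfloor m/4\rfloor$. Then $L_r=2^r-1\le k-2$. With $\delta=\delta_r$, Lemma 11(b) gives a program that maps $x$ to $x+\delta\,(t\bmod2)$ for integers $0\le t<N^r$ and $|x|\le\delta$.

In front of it put an identity instruction of type 0 with its knots in $(0,\delta/2)$. Behind it put one with its knots in $(\delta/2,\delta)$. Fill up to length $k$ with identities and apply Lemma 10.

Choose a knot $u$ of the first kind, a knot $v$ of the second kind, and an integer $0\le s\le N^r-2$. For $x_0=u$, the outputs at $t=s$ and $t=s+1$ lie on opposite sides of $v$. Let $t^*$ be the least $t\in(s,s+1)$ with output $v$, and let $\lambda\in P_0$ be the corresponding point.

Suppose $\lambda$ is not a vertex. Then it is a proper convex combination of points of $P$, whose supports lie in that of $\lambda$. All convex combinations of these points satisfy the triangle conditions. Hence $\lambda$ is interior to a segment in $P_0$. By Lemma 10(c), along this segment $x_0=u$ and the output is $v$. As $x_0$ and $t$ determine the point, the flow is not constant on the segment. This contradicts the minimality of $t^*$.

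We have found $m^2(N^r-1)=\Omega(n^{r+2})$ distinct vertices. ∎

### 3.3 The size of extended formulations

Many vertices alone do not exclude a small extended formulation. We now show that a face of $Q$ can also evaluate arbitrary functions of groups of bits of $t$.

**Lemma 12** *Let $r\ge1$, $\ell=\lfloor\log m\rfloor$ and $M=r\ell+r(r+1)/2$. Let $S_1,\dots,S_s\subseteq\{1,\dots,M\}$ have at most $\ell+r$ elements each, and let $k\ge9(s+1)r2^r$. Then there is a monotone Weymouth instance for which $Q$ has a face*
$$\mathcal F=\operatorname{conv}\{\lambda(t):t\in\{0,1\}^M\}$$
*with the following property. For any functions $\chi_1,\dots,\chi_s$, some linear function takes at every $\lambda(t)$ the value*
$$q(t)\sum_{\nu=1}^s\chi_\nu(t|_{S_\nu}),$$
*where $q(t)>0$ is the flow of $\lambda(t)$. The instance, equations for $\mathcal F$ and, for rational $\chi_\nu$, this linear function can be computed in polynomial time.*

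**Proof** Take $N_j=2^{\ell+j}$. Then $B=2^M$, and by induction $L_j\le j2^{j+1}$. We identify $\{0,1\}^M$ with $\Omega_r$.

A continuous piecewise linear function $\psi$ with $N$ breakpoints is a sum of $\lceil N/m\rceil$ functions with at most $m$ breakpoints each. By a *test* of $\psi$ we mean that many identity instructions of type 0 carrying these breakpoints as knots. By Lemma 10(b), a test makes $q\psi(x)$ a linear function of $\lambda$, where $x$ is the current register value. Our program consists of blocks, each of which restores the register.

*1) Blocks that define the face.* The first block tests $|x|$. For $j=1,\dots,r$, the next block applies $F_{j-1}$, tests the distance to the set $\delta_{j-1}E_j$, and applies $F_{j-1}^{-1}$. This distance has at most $3N_j$ breakpoints. The total length of these blocks is at most
$$1+\sum_{j=1}^r(2L_{j-1}+3\cdot2^j)\le9r2^r.$$

Let $\Phi$ be $q$ times the sum of the tested values. It is linear and nonnegative on $P_0$. It vanishes exactly when $x_0=0$ and, successively, $t\in\Omega_1,\dots,t\in\Omega_r$. So $\Phi=0$ defines a face $\mathcal F$ of the face $\operatorname{conv}P_0$ of $Q$, and $\mathcal F$ has the required form.

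*2) Blocks that evaluate the $\chi_\nu$.* Read $t|_{S_\nu}$ as a binary number. It equals $\sum_jh_j(d_j(t))$ for suitable integer functions $h_j\ge0$. Concatenate the $r$ programs of Lemma 11(b) for these functions, all with $\delta=\delta_r$. Starting from $x=0$, the intermediate values between these programs are at most $\delta B\le\zeta^r$, so the lemma applies each time. The register ends at $\delta\cdot t|_{S_\nu}$.

Now test a function that interpolates $\chi_\nu$ at the at most $2^{\ell+r}\le m2^r$ possible values, and undo the concatenation. The knots do not depend on $\chi_\nu$. This block has length at most $2\sum_jL_j+2^r\le9r2^r$.

Fill up with identities and apply Lemma 10. All numbers in the construction have polynomial length. ∎

The next lemma is a lopsided form of the unique disjointness argument of [13, 14]. Related matrices are used in [15]. We prove the version we need.

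**Lemma 13** *Let $K=2^\beta$ and $[K]=\{1,\dots,K\}$. For $z\in[K]^d$ and a tuple $A=(A_1,\dots,A_d)$ of subsets of $[K]$, let $\nu(A,z)$ be the number of $i$ with $z_i\notin A_i$. Writing $\{(A,z):\nu(A,z)\ne1\}$ as a union of product sets requires at least $\big(K/(2d\beta+2)\big)^d$ of them.*

**Proof** Put $u=d\beta$, and choose the sets $A_i$ independently and uniformly at random. For $j\le d$ and $X\subseteq[K]^j$, call $(A_1,\dots,A_j)$ *compatible* with $X$ if no $z\in X$ has exactly one coordinate outside its set. Let $W_j$ be the maximum over $X$ of
$$\mathbb E\big[\,|X\cap(A_1\times\dots\times A_j)|\cdot\mathbf 1_{\text{compatible}}\,\big].$$
We have $W_0=1$, and we claim that $W_j\le uW_{j-1}+1$.

Write $z=(z',z_j)$ and $\Pi=A_1\times\dots\times A_{j-1}$, and let $Y=\{z_j:z\in X,\ z'\in\Pi\}$. The set $Y$ is independent of $A_j$, and compatibility forces $Y\subseteq A_j$. So the outcomes with $|Y|>u$ contribute at most $K^j2^{-u}\le1$.

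If $|Y|\le u$, put $X'=\{z':z\in X,\ z_j\in A_j\}$. Then $|X\cap(\Pi\times A_j)|\le u\,|X'\cap\Pi|$. Compatibility with $X$ implies that $(A_1,\dots,A_{j-1})$ is compatible with $X'$. Conditioning on $A_j$, these outcomes contribute at most $uW_{j-1}$. This proves the claim, and hence $W_d\le(u+1)^d$.

In a product set $\mathcal A\times X$ that avoids $\nu=1$, every $A\in\mathcal A$ is compatible with $X$. For random $A$ it therefore covers at most $(u+1)^d$ points $z$ with $\nu(A,z)=0$ in expectation. The expected number of all such points is $(K/2)^d$. ∎

**Proof of Theorem 4(b)** By increasing $C$ we may assume that $k$ is large. Let $r$ be maximal with $45r^32^r\le k$, so that $r=\log k-O(\log\log k)$. Take $\ell$ and $M$ as in Lemma 12, and put
$$\beta=\lfloor(\ell+r)/2\rfloor,\qquad d=\lfloor M/\beta\rfloor.$$
Then $2\le d\le3r$. Split $d\beta$ of the bits into blocks $z_1,\dots,z_d$ of length $\beta$. Apply Lemma 12 to the unions of two blocks. There are fewer than $5r^2$ of these, so $k$ is large enough.

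For each $A$, the function $(\nu(A,z)-1)^2$ is a sum of functions of pairs of blocks. Hence some linear inequality has slack $q(t)(\nu(A,z)-1)^2$ at $\lambda(t)$. It is valid for $\mathcal F$ and tight exactly when $\nu=1$. Yannakakis' theorem and Lemma 13 give
$$\log(\operatorname{xc}(Q)+1)\ge M-\beta-3r\log(2M+2).$$

Since $\ell=\log n-O(1)$, we have
$$M\ge r(\ell+r/2)=\big(\log k-O(\log\log k)\big)\log(n\sqrt k).$$
Moreover $\beta=O(\log(nk))$. As $(\log x)/x$ decreases for large $x$,
$$r\log(2M+2)=O(\log k\,\log\log(nk))=O(\log(nk)\log\log k).$$
The claim follows. ∎

## 4 Complexity Results

We now turn to the cost of finding cuts, first in the worst case and then for a good choice of triangulation.

**Proof of Theorem 5** For $n=11$ we have $m=1$ and $\ell=0$. Fix $c$ and take a $c$-SAT formula with $v$ variables. Let $r\ge c$ be minimal with $r(r+1)/2\ge v$.

Apply Lemma 12 with one set $S_\nu$ for each of the $s=O(v^c)$ distinct clauses. Let $\chi_\nu$ be 1 if the clause is violated and 0 otherwise. The formula is satisfiable exactly when the minimum of the resulting linear function over $\mathcal F$ is zero.

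The vertices of $Q$ have polynomial encoding length. So optimisation over $\mathcal F$ reduces to optimisation over $Q$, by adding penalties of polynomial length for $\Phi$ and for the coordinates that vanish on $P_0$.

We can take $k=9(s+1)r2^r$, so that $\log k=\sqrt{2v}+O(\log v)$. Polynomials in the input length are then $2^{O(\sqrt v)}$, and
$$k^{\frac12\log k}=2^{(1+o(1))v}.$$
The two running times in the theorem would solve the formula in time $2^{o(v)}$ and $2^{(1-2\varepsilon+o(1))v}$, respectively. The statement for separation follows by [16]. ∎

The difficulty comes from the triangulation, and for a fixed flow direction it can be avoided without loss of accuracy.

**Proposition 14** *(a) If the instance is monotone and all $f_i$ are concave, then $Q$ has $O(n^2k^2)$ vertices.*

*(b) Suppose each $f_i$ interpolates $w$ on a rectangle with $0\le q<p$. After at most doubling the grid points, each pipe can be retriangulated so that the new interpolant $\tilde f_i$ is concave, is strictly increasing in $p$, and satisfies $f_i\le\tilde f_i\le w$.*

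**Proof** (a) This time extend $f_i$ as the minimum of its affine pieces. As in the proof of Theorem 3, a vertex has a trajectory $\pi^e(q)$. There are $O(n^2k^2)$ of these for which $q$ is the flow of a grid point.

For any other $q$, the trajectory meets at most one transversal edge in each pipe. If the families of all these edges coincided near $q$, the point would be interior to a segment in $P$. So $q$ is a boundary point of the set $\{\pi^e=\pi^{e'}\}$ for edges $e,e'$ of two pipes $i<i'$. At node $i'-1$ the function $\pi^e$ is concave and $\pi^{e'}$ is affine. Each pair therefore yields at most two such flows.

(b) Let $p_{\max}$ be the upper pressure bound. For each grid point $(p,q)$ add the point $(p_{\max},q)$. Let $\tilde f_i$ be the least concave function above the values of $w$ at all these points, and triangulate its linear pieces. Since $w$ is concave, $f_i\le\tilde f_i\le w$.

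For $p<p_{\max}$, write $\tilde f_i(p,q)$ as a convex combination of grid values, and move each grid point involved to pressure $p_{\max}$. This shows that $\tilde f_i(p,q)<\tilde f_i(p_{\max},q)$. By concavity, $\tilde f_i$ is strictly increasing in $p$. ∎

## 5 Conclusions

Under monotonicity, the vertex approach of [1] extends from two pipes to sequences of any length at quasi-polynomial cost. In the worst case this cannot be improved substantially by extended formulations or, under ETH, by any other exact separation method.

Our hard instances contain long thin triangles, so the lower bounds do not apply to regular grids. We have also not tested Algorithm 7 on network data. For practice, Proposition 14 suggests using concave interpolants once the flow direction is fixed, because the convex hull for a whole line of pipes then has a formulation of polynomial size.
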